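# In Discrete Time, Sigmoidal Neural Nets Decide Element Distinctness with Fewer Gates than Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A single spiking neuron can decide whether two of its $n$ input spikes coincide, and Maass proved that a sigmoidal neural net needs $\Omega(n)$ gates for this task. We show that this bound fails when the firing times are read off a digital clock. For integer firing times with $O(\log n)$ binary digits, $n^{2/3+o(1)}$ standard sigmoidal gates suffice. If the clock has $O(n)$ ticks and each time is given by just two integers, a cycle and a phase, then $n^{5/6+o(1)}$ gates suffice. More generally, every excitatory spiking neuron of a fixed type can be simulated on such inputs with $n^{1-\Omega(1)}$ gates.

## 1 Introduction and Definitions

A *neural net* is here an acyclic circuit in which each gate applies its activation function to a weighted sum of network inputs and outputs of earlier gates. Weighted sums have arbitrary real coefficients and may include a constant term. The output gate applies the heaviside function $H$, where $H(y)=1$ for $y\ge 0$ and $H(y)=0$ otherwise. As in [Maass, 1996], we count gates and do not restrict depth or weights. Logarithms have base 2.

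We call $\sigma:\mathbf R\to\mathbf R$ a *curved sigmoid* if it has distinct finite limits at $\pm\infty$ and a nonzero second derivative at some point. The standard sigmoid $1/(1+e^{-y})$ is an example. A *$\sigma$-net* is a neural net whose hidden gates all apply $\sigma$.

The *element distinctness function* $ED_n(s_1,\dots,s_n)$ has value 1 if $s_i=s_j$ for some $i\neq j$, has value 0 if $|s_i-s_j|\ge1$ for all $i\ne j$, and is otherwise unspecified. Section 4 of [Maass, 1996] shows that one noisy spiking neuron computes $ED_n$ in temporal coding, whereas a sigmoidal neural net needs at least $(n-4)/2-1$ hidden units.

That proof uses arbitrary real inputs, although a noisy neuron resolves time only up to some finite unit. We ask whether the linear bound survives when time is measured in multiples of this unit.

A *clock with base $q$ and $\ell$ digits*, where $q\geq2$ is a power of 2, shows the times $0,1,\dots,M-1$ for $M=q^\ell$. A net *reads this clock* if it receives each of the $\ell$ base-$q$ digits of each $s_i$ as one input. The case $q=2$ is binary coding. For $\ell=2$ one may think of the number of an oscillation cycle and a phase within that cycle.

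We will also consider more general neurons. A *neuron type* consists of a threshold $\Theta>0$, a finite nonempty set $W$ of positive weights, and a response function $\varepsilon:\mathbf R\to\mathbf R^+$ that vanishes outside some interval $[0,\Delta]$ but not everywhere. A neuron $v$ of this type has weights $w_1,\dots,w_n\in W$ and integer delays $d_1,\dots,d_n\ge0$. If its input neurons fire at integer times $s_1,\dots,s_n$, then $v$ *fires* if

$$\sum_{i=1}^n w_i\cdot\varepsilon(t-s_i-d_i)\ \ge\ \Theta\quad\text{for some }t\in\mathbf R .$$

A noisy neuron whose peak potential stays safely above or below $\Theta$, as in the computation of $ED_n$, makes the same decision with high probability.

The *coincidence number* $r$ of a type is the largest size of an inclusion-minimal family of spikes, with weights in $W$ and integer arrival times, that causes firing. This number is finite. Indeed, we may take $\Delta$ to be a positive integer and a power of 2. By the pigeonhole principle there is a constant $R\ge2$ such that

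$$\text{any $R$ spikes that arrive within $2\Delta$ consecutive ticks cause firing,}\tag{1}$$

because sufficiently many of them arrive simultaneously. The arrival times in a minimal family differ by at most $\Delta$, and hence $r\le R$.

## 2 Simultaneous Evaluation of a Polynomial at Many Integer Points

It was shown in [Li et al., 2026] that the inner product modulo 2 of two $n$-bit vectors can be computed with $O(\sqrt{n\log n})$ sigmoidal gates, by combining multiplications with the extraction of digits. In this section we put that mechanism into the general form that we need. Chinese remaindering has been used to carry out many operations at once in [Smart & Vercauteren, 2014] and [Chen, 2018]. A related square-root saving occurs in the communication protocol of [Aaronson & Wigderson, 2009].

An *ideal net* consists of heaviside gates and *product gates*, which multiply two weighted sums. The following lemma is standard (see [DasGupta & Schnitger, 1996] and [Koiran & Sontag, 1997]).

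**Lemma 2.1** *Let $\sigma$ be a curved sigmoid. A $\{0,1\}$-valued function on a finite set that is computed by an ideal net with $k$ gates is also computed by a $\sigma$-net with at most $4k$ gates.*

**Proof:** Since the domain is finite, we can raise the constant terms of the heaviside gates slightly, so that no gate output changes and no heaviside gate ever has argument 0. Let $\sigma''(u)\ne0$. As $\eta\downarrow0$,

$$\frac{\sigma(y/\eta)-\sigma(-\infty)}{\sigma(\infty)-\sigma(-\infty)}\to H(y),\qquad \frac{\sigma(u+\eta y)+\sigma(u-\eta y)-2\sigma(u)}{\eta^2\sigma''(u)}\to y^2 ,$$

locally uniformly on $\mathbf R\setminus\{0\}$ and on $\mathbf R$, respectively. Replace all hidden gates accordingly, using $4yz=(y+z)^2-(y-z)^2$ for the products. By induction along the circuit, each weighted sum converges to its value in the ideal net. Hence the output is correct on all inputs when $\eta$ is small. ∎

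A polynomial map $f$ with rational coefficients has *cost* at most $S$ if its components are weighted sums in a circuit of $S$ product gates. It has *order* at most $D$, for an integer $D\ge1$, if

- all components have degree at most $D$, and
- there is one positive integer $Q\le2^D$ such that each component of $Qf$ has integer coefficients whose absolute values sum to at most $2^D$.

Costs add under composition. Orders satisfy

$$\operatorname{order}(f\circ f')\le 2\cdot\operatorname{order}(f)\cdot\operatorname{order}(f').\tag{2}$$

To see this, let $D,D'$ be the orders and $Q,Q'$ the denominators. Use the denominator $Q\cdot (Q')^{D}$. The sum of the absolute values of the coefficients is submultiplicative, so both required quantities are at most $2^{D+DD'}$.

**Theorem 2.2** *Let $f$ be a polynomial of cost at most $S$ and order at most $D$, and let $b,\beta\ge1$ be integers. There is an ideal net with*

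$$O\big(S+bD(\beta+\log (bD))\big)$$

*gates that computes from $b$ input vectors $y^1,\dots,y^b$ all binary digits of $f(y^1),\dots,f(y^b)$, whenever these values and all entries of the vectors lie in $\{0,1,\dots,2^\beta-1\}$. The digits are outputs of heaviside gates.*

**Proof:** We first note how to divide an integer $0\le Y<2^tp$ by a fixed integer $p\geq1$. The $t$ gates

$$z_i=H\Big(Y-\sum_{j>i}2^jp\,z_j-2^ip\Big),\qquad i=t-1,\dots,0,\tag{3}$$

output the binary digits of $\lfloor Y/p\rfloor$. The remainder is then a weighted sum.

The denominator $Q$ of $f$ has at most $D$ prime factors. By Chebyshev's estimate there are distinct primes $p_1,\dots,p_b$ that do not divide $Q$ and lie strictly between $2^\beta$ and $2^\tau$, for an integer $\tau=O(\beta+\log(bD))$ with $2^\tau\ge bD$.

Let $P=\prod_a p_a$. Choose integers $e_a,\bar Q\in[0,P)$ such that $e_a$ is 1 modulo $p_a$ and 0 modulo the other $b-1$ primes, and $Q\bar Q\equiv1\pmod P$. The entries of the vector

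$$X=\sum_{a=1}^b e_a\,y^a$$

are weighted sums of the inputs, and they are integers in $[0,2^{3b\tau}]$. With $S$ product gates we obtain the integer

$$Z=\bar Q\cdot(Qf)(X)+P\cdot2^{4b\tau D}.$$

Since $|(Qf)(X)|\le2^{D+3b\tau D}$, we have $0\le Z<2^B$ for $B=6b\tau D$. Since $Qf$ has integer coefficients and $X\equiv y^a \pmod{p_a}$, we also have

$$Z\equiv \bar Q Q\, f(y^a)\equiv f(y^a)\pmod{p_a}.$$

We extract the binary digits $z_0,\dots,z_{B-1}$ of $Z$ with $B$ gates, using (3) with $p=1$. For each $a$, the weighted sum $\sum_i(2^i\bmod p_a)\,z_i$ is less than $Bp_a$ and is congruent to $f(y^a)$ modulo $p_a$. Thus $\lceil\log B\rceil=O(\tau)$ gates yield its remainder, which equals $f(y^a)$. Another $\beta$ gates yield the digits of this remainder. Altogether we have used $S+B+O(b\tau)$ gates. ∎

## 3 A Sublinear Number of Sigmoidal Gates Suffices in Discrete Time

The inner product is a sum of $n$ terms of degree 2, and Theorem 2.2 reduces its cost to roughly the square root of the number of terms. But $ED_n$ involves $\binom n2$ comparisons, so the same saving leaves about $n$ gates. The usual fast algorithms, which sort the inputs or evaluate $\prod_{i<j}(s_i-s_j)^2$, have high degree, and Theorem 2.2 charges for the degree. Nevertheless the following holds.

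**Theorem 3.1** *Fix a constant $C$ and a curved sigmoid $\sigma$. For every clock with base $q\le n$ and at most $n^C$ ticks, there is a $\sigma$-net with*

$$(n^2q)^{1/3}\cdot2^{O((\log n)^{2/3})}$$

*gates that reads this clock and computes $ED_n$ correctly on all inputs.*

For binary coding this is $n^{2/3+o(1)}$. With two digits it is $n^{5/6+o(1)}$ if $M=O(n)$, and it remains sublinear for $M\le n^{2-\delta}$ with any fixed $\delta>0$. We know of no earlier $o(n)$ bound for any of these versions of element distinctness.

On integer times, $ED_n$ is computed by a neuron with unit weights, zero delays, threshold $3/2$, and a triangular response function of height 1 on $[0,1]$. Its coincidence number is 2. Theorem 3.1 is therefore a special case of the next result, which also covers neurons with weak synapses, overlapping postsynaptic potentials and different delays.

**Theorem 3.2** *Fix a constant $C$, a curved sigmoid $\sigma$, and a neuron type with coincidence number $r$. Let $v$ be a neuron of this type with $n$ inputs and delays at most $n^C$. For every clock with base $q\le n$ and at most $n^C$ ticks, there is a $\sigma$-net with*

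$$(n^rq)^{1/(r+1)}\cdot2^{O((\log n)^{2/3})}$$

*gates that reads this clock and decides for all inputs whether $v$ fires.*

The full proof is in the Appendix. We outline it here for $ED_n$ with $q=2$.

One covers all pairs of inputs by $b=O((n/m)^2)$ *teams* of $m$ inputs each. Suppose that a polynomial of cost $m\cdot n^{o(1)}$ and order $n^{o(1)}$ could detect a coincidence within one team. Then Theorem 2.2 would treat all teams with $(m+(n/m)^2)\cdot n^{o(1)}$ gates, and $m=n^{2/3}$ would give the result.

We obtain such polynomials by moving the inputs of a team through a short sequence of hash tables. As long as each cell of a table receives few entries, one can store them by interpolation polynomials of low degree. An overflowing cell would produce meaningless values. The net prevents this by choosing the hash functions during its computation, one output bit at a time, so that they suit all teams at once. The quantity that guides this choice is itself evaluated by Theorem 2.2. Choosing a hash function bit by bit from a small sample space is an idea from [Alon & Naor, 1996]. The work here is to carry out both the choice and the hashing with low order and nearly linear cost.

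The exponents $r/(r+1)$ also occur in the quantum algorithm of [Ambainis, 2007] for finding $r$ equal elements. Our construction does not use that algorithm.

## 4 The Saving Requires both Discrete Times and Curved Activation Functions

One might suspect that the saving comes merely from bounding the firing times or from splitting them into digits. Part (a) below shows that this is not so. Part (b) shows that the saving is impossible with the linear saturated gates of [Maass, 1996], with heaviside gates, and with rectified linear gates. It is essentially the linear lower bound for disjointness in [Vardi et al., 2021]. We include a short proof for our circuit model, by the rectangle method of [Chattopadhyay et al., 2019].

**Theorem 4.1** *Consider a clock with $M\ge2n$ ticks.*

*(a) Let $q\ge4$, and allow the last digit of each $s_i$ to take any real value in $[0,q-1]$. Then every neural net that computes $ED_n$ has at least $\lfloor n/2\rfloor$ gates, whatever its activation functions are.*

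*(b) For integer digits, every neural net that computes $ED_n$, and whose activation functions are piecewise linear with a bounded number of pieces, has $\Omega(n)$ gates.*

**Proof:** Put $\nu=\lfloor n/2\rfloor$ and let $j$ range over $0,\dots,\nu-1$.

(a) For $x\in[-1,1]^\nu$ use the firing times $4j+1$ and $4j+2+x_j$, together with the time 0 if $n$ is odd. Only last digits depend on $x$. Apart from the outputs of earlier gates, each gate sees $x$ through one linear form. If there are fewer than $\nu$ gates, these forms have a common zero $x\ne0$. Scale it so that $\max_j|x_j|=1$ and some $x_j=-1$. The net has the same output for this $x$ as for $x=0$, but $ED_n$ does not.

(b) For $a,a'\in\{0,1\}^\nu$ use the firing times $3j+1-a_j$ and $3j+2-2a'_j$, together with the time $3\nu$ if $n$ is odd. Two times coincide exactly if $a_j=a'_j=1$ for some $j$. Each digit depends on at most one bit, and is therefore an affine function of it.

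Let $\gamma=0.55$, and give a rectangle $A\times A'$ the *measure* $(|A||A'|)^\gamma$. We claim that for any real functions $\varphi,\psi$ the rectangle can be partitioned into rectangles on which the truth value of $\varphi(a)\ge\psi(a')$ is constant, with the total measure increased by a factor of at most $c=2/(1-2^{1-2\gamma})$.

To prove this, sort $A$ by $\varphi$ and take a median element $a^*$. The elements before and after it form sets $A_-$ and $A_+$, each of size at most $|A|/2$. Put $A'_-=\{a':\psi(a')\le\varphi(a^*)\}$ and $A'_+=A'\setminus A'_-$. The comparison is constant on $(A_+\cup\{a^*\})\times A'_-$ and on $(A_-\cup\{a^*\})\times A'_+$. By concavity, the remaining rectangles $A_-\times A'_-$ and $A_+\times A'_+$ have together at most $2^{1-2\gamma}$ times the original measure. The claim follows by induction, since $2+2^{1-2\gamma}c=c$.

We now go through the $k$ gates in order and refine a partition of $\{0,1\}^\nu\times\{0,1\}^\nu$. On a rectangle where each earlier gate stays within one linear piece, the weighted sum of the next gate has the form $\varphi(a)-\psi(a')$. Boundedly many comparisons determine its piece. We end with a partition into rectangles on which the output is constant, of total measure at most $2^{O(k)}4^{\gamma\nu}$.

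There are $3^\nu$ pairs without a coincidence. A rectangle of such pairs has at most $2^\nu$ elements, since each coordinate vanishes throughout one of its two sides. So the total measure is at least $3^\nu2^{-(1-\gamma)\nu}$. Since $2^{1+\gamma}<3$, it follows that $k=\Omega(\nu)$. ∎

The substitution in part (b) works for all activation functions. It therefore transfers the lower bounds of [Maass, 1997] for deciding whether $a_j=a'_j=1$ for some $j$, which rest on the method of [Koiran, 1995]. Thus in discrete time $ED_n$ still requires $\Omega(n^{1/2})$ gates for a fixed piecewise polynomial activation function, and $\Omega(n^{1/4})$ gates for the standard sigmoid.

## 5 Conclusions

The number of sigmoidal gates needed to replace a coincidence-detecting spiking neuron depends on whether time is continuous. It is at least linear for real firing times, and polynomially smaller for times read off a digital clock. On these same discrete inputs, curved sigmoids are polynomially more efficient than piecewise linear gates.

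The upper bounds are asymptotic. Our nets are deep, have very large weights, and rely on exact real arithmetic, so they are not proposed as biological models. They do lie in the class of nets to which the lower bound of [Maass, 1996] applies. Hence no proof of that bound can extend to digital firing times without further restrictions on the nets.

Two questions remain open. The first is the optimal exponent for binary coding. The value $2/3$ is the limit of our construction, because $\Omega((n/m)^2)$ teams of size $m$ are needed to cover all pairs. The second concerns clocks with polynomially many ticks and a single digit. There $q=M\ge n$ in all nontrivial cases, and Theorem 3.1 gives no saving.

## References

[Aaronson & Wigderson, 2009] S. Aaronson and A. Wigderson, "Algebrization: a new barrier in complexity theory", *ACM Transactions on Computation Theory*, vol. 1, 2009.

[Alon & Naor, 1996] N. Alon and M. Naor, "Derandomization, witnesses for Boolean matrix multiplication and construction of perfect hash functions", *Algorithmica*, vol. 16, pp 434–449, 1996.

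[Ambainis, 2007] A. Ambainis, "Quantum walk algorithm for element distinctness", *SIAM Journal on Computing*, vol. 37, pp 210–239, 2007.

[Chattopadhyay et al., 2019] A. Chattopadhyay, S. Lovett, and M. Vinyals, "Equality alone does not simulate randomness", *Proc. of the Computational Complexity Conference*, 2019.

[Chen, 2018] L. Chen, "On the hardness of approximate and exact (bichromatic) maximum inner product", arXiv:1802.02325, 2018.

[DasGupta & Schnitger, 1996] B. DasGupta and G. Schnitger, "Analog versus discrete neural networks", *Neural Computation*, vol. 8, pp 805–818, 1996.

[von zur Gathen & Gerhard, 2013] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd edition, Cambridge University Press, 2013.

[Koiran, 1995] P. Koiran, "VC dimension in circuit complexity", ECCC Report TR95-051, 1995.

[Koiran & Sontag, 1997] P. Koiran and E. D. Sontag, "Neural networks with quadratic VC dimension", *Journal of Computer and System Sciences*, vol. 54, pp 190–198, 1997.

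[Li et al., 2026] J. Li, D. Reichman, R. Williams, and T. Wu, "New gate, weight and wire complexity bounds for sigmoid neural networks", arXiv:2611.21910, 2026.

[Maass, 1996] W. Maass, "Noisy spiking neurons with temporal coding have more computational power than sigmoidal neurons", *Advances in Neural Information Processing Systems*, vol. 9, pp 211–217, 1996.

[Maass, 1997] W. Maass, "Networks of spiking neurons: the third generation of neural network models", *Neural Networks*, vol. 10, pp 1659–1671, 1997.

[Smart & Vercauteren, 2014] N. P. Smart and F. Vercauteren, "Fully homomorphic SIMD operations", *Designs, Codes and Cryptography*, vol. 71, pp 57–81, 2014.

[Vardi et al., 2021] G. Vardi, D. Reichman, T. Pitassi, and O. Shamir, "Size and depth separation in approximating benign functions with neural networks", arXiv:2102.00314, 2021.

## Appendix

**Proof of Theorem 3.2:** By Lemma 2.1 it suffices to construct an ideal net. We may assume that $n$ is large. Implied constants depend only on $C$ and the neuron type.

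**Records and witnesses.** Fix a shift $\xi\in\{0,\Delta\}$. We assign to input $i$ a *record* with two parts:

- Its *key* is $\lfloor (s_i+d_i+\xi)/(2\Delta)\rfloor$, written with $L=O(\log n)$ bits.
- Its *label* consists of $O(1)$ bits that specify $(s_i+d_i+\xi)\bmod 2\Delta$ and the element $w_i$ of $W$.

Records of different inputs count as different records. A *witness* is a set of at most $r$ records with the same key whose spikes alone make $v$ fire. For records with a common key, this property depends only on their labels.

The arrival times in a minimal firing family differ by at most $\Delta$, so they lie in $[j\Delta,(j+2)\Delta)$ for some integer $j$. Since all spikes are excitatory, $v$ fires if and only if a witness exists for one of the two shifts. We construct a net for each shift and take the disjunction. By (1),

$$\text{any $R$ records with the same key include a witness.}\tag{4}$$

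**Parameters and teams.** Put

$$\lambda=\lceil(\log n)^{1/3}\rceil,\qquad K=\lambda^2,\qquad \Gamma=KR,\qquad m_0=(n^rq)^{1/(r+1)} .$$

Then $q\le m_0\le n$. We call a quantity *small* if it is at most $2^{O(\lambda^2)}$, and *tiny* if it is at most $2^{O((\log\lambda)^2)}$. Every fixed power of $\log n$ is tiny, and a product of $O(\lambda)$ uniformly tiny factors is small. We have to show that $m_0$ times a small number of gates suffice.

Let $\rho$ be the least integer with $m:=2^{\rho\lambda}\ge rm_0$. Then $\rho=O(\lambda^2)$ and $m\le2^\lambda rm_0$. Divide the inputs into $O(n/m_0)$ groups of size at most $m_0$. A *team* is a nonempty union of at most $r$ groups. We list its members in $m$ positions, some of which may be unused. Every witness lies in some team, and the number $b$ of teams satisfies

$$bq=O\big((n/m_0)^r\,q\big)=O(m_0).\tag{5}$$

Finally put $N=2^\rho\Gamma$, and let $g$ be the least integer with

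$$2^{g(K-1)}>b\,m\,N^K.\tag{6}$$

Since $\log(bm)=O(\lambda^3)$, $\rho/(K-1)=O(1)$ and $\log\Gamma=O(\log\lambda)$, we have

$$\rho\le g\le\rho+O(\lambda).\tag{7}$$

In particular $N$ and $2^g$ are small.

**A short list of hash functions.** Let $e=\lceil\log(K+1)\rceil$. For a vector $\theta$ of bits $\theta_A$, indexed by the sets $A\subseteq\{1,\dots,L\}$ with $|A|\le e$, define

$$h_\theta(\kappa)=\frac12\Big(1-\prod_{A}\big(1-2\theta_A\prod_{l\in A}\kappa_l\big)\Big).$$

For $\kappa\in\{0,1\}^L$ this is the value modulo 2 of the polynomial with coefficients $\theta_A$. The number of sets $A$ is at most $(L+1)^e$, which is tiny. Hence $h_\theta(\kappa)$ has tiny cost and tiny order as a polynomial in $\theta$ and $\kappa$ jointly. Its coefficients are integers.

For uniformly random $\theta$, the values of $h_\theta$ at any $K+1$ distinct keys are independent and uniform. To see this, choose a coordinate on which the keys are not all equal, retain the smaller class, and repeat. After at most $e$ steps one key is left. Thus a product of at most $e$ factors $\kappa_l$ or $1-\kappa_l$ is 1 at this key and 0 at the others. Removing this key and continuing gives a triangular system. So the linear map from $\theta$ to the $K+1$ values is onto over the field with two elements.

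It follows that $h_\theta$ is constant on these keys with probability $2^{-K}$. Draw a list $\mathcal F$ of $3\cdot2^K(K+1)L$ independent vectors $\theta$. By the Chernoff bound, the probability that more than a fraction $2^{1-K}$ of them give a function that is constant on the given keys is at most $\exp(-(K+1)L)$. There are at most $2^{(K+1)L}$ sets of $K+1$ keys. We can therefore fix a list $\mathcal F$ of small length such that

$$\text{on any $K+1$ distinct keys, $h_\theta$ is constant for at most a fraction $2^{1-K}$ of the $\theta\in\mathcal F$.}\tag{8}$$

**Tables and pools.** The computation has stages $j=1,\dots,\lambda$. In each stage except the last, the net selects $g$ hash functions from $\mathcal F$, the same ones for all teams. The *$j$-address* of a key is the string of its $gj$ values under the functions selected in stages $1,\dots,j$. We divide the positions of a team into *$j$-blocks* of $2^{\rho j}$ consecutive positions.

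For $0\le j<\lambda$, *table $j$* of a team has one *cell* for each pair of a $j$-block and a $j$-address. A cell has $\Gamma$ *places*. A place $x$ holds a vector of bits $(o_x,\kappa_x,u_x)$. If $o_x=1$ it stores a record with key $\kappa_x$ and label $u_x$, and if $o_x=0$ it is empty. The table is *correct* if each cell stores exactly the records of its block whose keys have its address, each of them once.

In stage $j$ we join the $2^\rho$ cells of table $j-1$ that have the same address and belong to the same $j$-block. The resulting list of $N$ places is a *pool*. By (7), the number of pools of one team is

$$m\,2^{-\rho j}\,2^{g(j-1)}\ \le\ m\,2^{(g-\rho)\lambda}\ \le\ m\cdot2^{O(\lambda^2)}.\tag{9}$$

We next define polynomials that describe these tables for a single team. Their variables are:

- for each position, the digits of $s_i$, the bits of $d_i+\xi$, the bits naming $w_i$, and a bit saying that the position is used (all are 0 for an unused position);
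- the coefficient vectors $\theta$ of the hash functions involved.

Thus the same polynomials serve all teams.

**Table 0.** Each bit of a digit $y\in\{0,\dots,q-1\}$ is given by an interpolation polynomial in $y$ of degree less than $q$. The Lagrange basis polynomials are

$$\pm\frac1{(q-1)!}\binom{q-1}{a}\prod_{a'\ne a}(y-a'),\qquad 0\le a<q ,\tag{10}$$

so the conversion of all digits into bits has order $O(q\log q)$, with common denominator $(q-1)!$.

Over any commutative ring, a polynomial of degree less than $q$ can be evaluated at $q$ points by a fixed sequence of $O(q\log^3q)$ ring operations ([von zur Gathen & Gerhard, 2013], Sections 8.3 and 10.1). We apply this over the polynomial ring in the digit variables. Since $m\ge q$, the conversion has cost $m(\log n)^{O(1)}$.

We then add $d_i+\xi$ in binary. For summand bits $y,y'$ and carry $c$, put $y''=y+y'-2yy'$. The output bit is $y''+c-2y''c$, and the next carry is $yy'+y''c$. Both are affine in $c$, so a complete addition has cost and order $O(\log n)$.

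This yields the record of each position, which we put into the first place of its cell. Hence a correct table 0 is given by a polynomial map of cost $m(\log n)^{O(1)}$ and order $q(\log n)^{O(1)}$.

**The polynomials of stage $j$.** Assume that table $j-1$ is correct. For places $x,y$ of one pool let

$$E_{xy}=o_xo_y\prod_{l=1}^L\big(1-(\kappa_{x,l}-\kappa_{y,l})^2\big).$$

This is 1 if both places are occupied and have equal keys, and 0 otherwise. For $1\le t\le r$ let $\omega_t$ be the multilinear integer polynomial that tells from $t$ labels whether records with these labels and a common key form a witness. Then

$$U_j=\sum_{\text{pools}}\ \sum_{J}\ \omega_{|J|}\big((u_x)_{x\in J}\big)\prod_{x\in J}E_{x,\min J}\tag{11}$$

counts the witnesses that lie within a pool. Here $J$ ranges over the nonempty sets of at most $r$ places of the pool.

Assume in addition that $U_j=0$. By (4), each key then occurs fewer than $R$ times in each pool. Let $\delta_0,\dots,\delta_\Gamma$ be the Lagrange basis polynomials for the nodes $0,\dots,\Gamma$. For hash functions $h_1,\dots,h_t$ with $0\le t\le g$, and for $a\in\{0,1\}^t$, put

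$$\chi_{x,a}=o_x\prod_{i:\,a_i=1}h_i(\kappa_x)\prod_{i:\,a_i=0}\big(1-h_i(\kappa_x)\big),\qquad n_a=\sum_x\chi_{x,a}\cdot\delta_0\Big(\sum_{y<x}E_{xy}\Big).$$

The argument of $\delta_0$ lies in $\{0,\dots,\Gamma\}$, so only the first occurrence of each key is counted. Thus $n_a$ is the number of distinct keys in the pool with hash values $a$. Consequently

$$V_{j,t}=\sum_{\text{pools}}\ \sum_{a\in\{0,1\}^t}\binom{n_a}{K+1}\tag{12}$$

counts, pool by pool, the sets of $K+1$ distinct keys on which all of $h_1,\dots,h_t$ are constant.

Assume finally that $V_{j,g}=0$. Then for each $a\in\{0,1\}^g$, at most $KR=\Gamma$ records of a pool have hash values $a$. They belong in the cell of table $j$ whose block is that of the pool, and whose address is that of the pool followed by $a$. We define the content of place $z\in\{1,\dots,\Gamma\}$ of this cell as

$$\sum_x\chi_{x,a}\cdot\delta_z\Big(\sum_{y\le x}\chi_{y,a}\Big)\cdot(1,\kappa_x,u_x).\tag{13}$$

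All arguments of $\delta_z$ lie in $\{0,\dots,\Gamma\}$. Hence (13) is the $z$-th record with hash values $a$ if there is one, and the zero vector otherwise. Under our three assumptions, table $j$ is therefore correct.

**Cost and order.** Each of (11), (12) and (13) has small cost per pool, because $N^r$, $N^2$, $2^g$, $\Gamma$, $L$ and the cost of $h_\theta$ are small.

Each of them is also a composition of a bounded number of polynomial maps, whose components are of the following kinds:

- single variables, and sums of $n^{O(1)}$ variables;
- products of a tiny number of factors $y$ or $1-y$;
- the polynomials $E_{xy}$, $h_\theta$, $\omega_t$, $\delta_z$ and $\binom{y}{K+1}$.

All these components admit the common denominator $\Gamma!$, by (10) with $\Gamma+1$ nodes and because $K+1\le\Gamma$. With this denominator each of the maps has tiny order, however many components it has.

We now regard $U_j$ and $V_{j,t}$ as polynomials in the original variables of the team. They are obtained by composing table 0 with $O(\lambda)$ maps of tiny order. By (2) and (9), their cost and order satisfy

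$$S\le m\cdot2^{O(\lambda^2)},\qquad D\le q\cdot2^{O(\lambda^2)}.$$

Under the assumptions with which they were introduced, their values are nonnegative integers with $U_j\le n^{O(1)}$ and $V_{j,t}\le mN^K$. For the last inequality, note that $\binom{n_a}{K+1}\le n_aN^K$ and that the numbers $n_a$ sum to at most $m$ over all pools and all $a$. So these values, and those of all variables, have at most $\beta=O(\lambda^4)$ bits.

By Theorem 2.2 and (5), any one of these polynomials can be evaluated *for all teams together* with

$$O\big(S+bD(\beta+\log(bD))\big)\le m_0\cdot2^{O(\lambda^2)}\tag{14}$$

gates. The net never writes out the tables of the individual teams. They occur only as intermediate expressions in these polynomials.

**The net.** In stage $j$ the net first evaluates $U_j$ for all teams. If $j<\lambda$, it then selects the hash functions $h_1,\dots,h_g$ of this stage one after another.

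To select $h_t$, it evaluates $V_{j,t}$ for all teams once for each candidate from $\mathcal F$. The total over all teams is a weighted sum of the resulting digits. With $O(|\mathcal F|^2)$ heaviside gates the net marks the first candidate with the least total. The coefficients $\theta_A$ of this candidate are weighted sums of the marks, and are supplied to all later evaluations.

The net outputs 1 if and only if some digit produced in an evaluation of $U_1,\dots,U_\lambda$ is 1. There are at most $\lambda(1+g|\mathcal F|)$ evaluations, which is a small number. By (14) the net has at most $m_0\cdot2^{O(\lambda^2)}$ gates.

**Correctness.** Suppose that $j<\lambda$, and that for every team table $j-1$ is correct and $U_j=0$. Let $\Phi_t$ be the total of $V_{j,t}$ over all teams for the selected $h_1,\dots,h_t$. Then $\Phi_0\le bmN^K$.

By (8), each set of keys counted in $\Phi_{t-1}$ is counted again for at most a fraction $2^{1-K}$ of the candidates for $h_t$. Since the net selects a candidate with the least total,

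$$\Phi_t\le2^{1-K}\,\Phi_{t-1}.$$

By (6) we get $\Phi_g<1$, and hence $\Phi_g=0$. So $V_{j,g}=0$ for every team, and all tables $j$ are correct. By induction, all evaluations are correct up to and including the first evaluation of some $U_j$ that has a nonzero value, if there is one.

If no witness exists, all values of all $U_j$ are therefore 0, and the net outputs 0.

Now suppose that a witness exists. If some $U_j$ with $j<\lambda$ has a nonzero value, the first such evaluation makes the net output 1, whatever the later gates compute. Otherwise all tables $\lambda-1$ are correct. The witness lies in some team, and this team consists of a single $\lambda$-block. The records of the witness have the same key and hence the same address, so in stage $\lambda$ they lie in one pool. Thus $U_\lambda>0$ for this team, and the net outputs 1.

Since $m_0=(n^rq)^{1/(r+1)}$ and $\lambda^2=O((\log n)^{2/3})$, this proves Theorem 3.2, and with it Theorem 3.1. ∎
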